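# Attribute Privacy: Optimal Mechanisms for Unknown Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dataset attribute privacy hides a global property of a dataset, such as the average of a sensitive column, when another statistic is published. The Gaussian mechanism of Zhang, Ohrimenko and Cummings has error about $\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$, where $\Delta$ is the largest sensitivity over all plausible data distributions. We determine the optimal error for averages over all mechanisms, and attain it without knowing the distribution. For $\epsilon\le1.76$ the optimum is
$$\frac{\sqrt{1-\delta}}{2\cosh(\epsilon/2)}\,\Delta_\theta\pm O(n^{-1/2}),$$
where $\Delta_\theta$ is the sensitivity of the distribution that actually generated the $n$ records. For Gaussian records, one mechanism is private for all means and covariances at once, even with $\epsilon=\delta=0$. For bounded integer-valued sensitive attributes, one mechanism is private for every distribution of the records whenever $\epsilon+\delta\ge e^{-\Omega(n)}$, and it is optimal under a full-support condition. We show that an exponentially small threshold of this kind is unavoidable.

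## 1 Introduction

An organization may need to hide facts about its dataset as a whole. A clinic that publishes its average treatment cost, for example, may thereby reveal the average age of its patients. Differential privacy [DMNS06] is not meant to prevent this. Zhang, Ohrimenko and Cummings [ZOC22] formalized the concern as *dataset attribute privacy*, an instance of the Pufferfish framework [KM14].

Their main theorem [ZOC22, Theorem 1] concerns a query $F(X)$ that is Gaussian given the secret, with a variance that does not depend on the secret. Let $\Delta_\theta$ be the largest change that the secret can cause in the conditional mean of $F(X)$ under a distribution $\theta$. Let $\Delta_\Theta$ be its supremum over a class $\Theta$, and let $v$ be the smallest conditional variance. The theorem says that adding Gaussian noise of variance
$$\max\{0,\ 2\ln(1.25/\delta)(\Delta_\Theta/\epsilon)^2-v\}$$
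is $(\epsilon,\delta)$-private. They instantiate it with Gaussian records, taking both the query and the secrets to be column averages.

In that instantiation $v=O(1/n)$, so on large datasets with $\epsilon<1$ the noise is several times larger than the entire effect of the secret. The noise is also set by the worst distribution in $\Theta$. If the covariance matrix is unrestricted, then $\Delta_\Theta=\infty$ and nothing can be released. We show that both costs can be avoided by a mechanism that looks at the sensitive column as well as at $F(X)$.

### 1.1 Our Contributions

**Optimal error for Gaussian data.** We give a mechanism that is $(\epsilon,\delta)$-private for all Gaussian distributions simultaneously, for any $\epsilon,\delta\ge0$ (Section 4). Its root mean squared error is at most $\Delta_\theta/2+O(n^{-1/2})$. This removes the factor $\sqrt{\ln(1/\delta)}/\epsilon$ and replaces $\Delta_\Theta$ by $\Delta_\theta$. Up to the $O(n^{-1/2})$ term, no mechanism has smaller error, even one that is told $\theta$ and protects only $\theta$. In contrast, adding independent noise of any law gives error $\Omega(\Delta_\theta/(\epsilon+\delta))$ for small $\epsilon+\delta$ and large $n$.

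**Optimal error without distributional assumptions.** For bounded integer-valued sensitive attributes, including categorical ones, we obtain privacy for *every* distribution of the records (Section 5). The error is again optimal, for all distributions that satisfy a quantitative full-support condition. The mechanism extracts $\Omega(n)$ unmodified records whose law depends on the secret by only $e^{-\Omega(n)}$ in total variation.

**Limits.** In the second setting, leakage below $e^{-13n}$ is incompatible with this accuracy (Section 6). Our results concern averages and do not cover every framework allowed in [ZOC22, Theorem 1]. Some restriction is necessary: under the hypothesis of that theorem alone, no mechanism avoids the factor $1/(\epsilon+\delta)$.

### 1.2 Related work

The closest work is that of Chen and Ohrimenko [CO23]. They extend the Gaussian mechanism to vector queries and show that Laplace noise of scale $\Delta_\Theta/\epsilon$ gives $\delta=0$. The Wasserstein mechanism [SWC17] has been refined in [Din22, PBTB24, YDZ+26a], and calibrations for Gaussian and Gaussian-mixture priors appear in [Din24, YDZ+26b]. These mechanisms add noise that is independent of the data, so Proposition 1 below applies to their $(\epsilon,\delta)$ guarantees.

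Mechanisms that use the secret have appeared elsewhere. Lin et al. [LWSF24] quantize summary statistics under a different privacy measure. Suri et al. [SLCE23] evaluate rebalancing as a defense against distribution inference. For one binary attribute, keeping a fixed quota of each value already hides the count perfectly. With three values, whether the quotas can be filled may depend on the secret, and this is the difficulty that Section 5 addresses. For a known distribution and $\epsilon=\delta=0$, our problem is essentially the barycenter problem of fair regression [CDH+20].

We borrow several classical ideas. Choosing weights to give a linear statistic a prescribed variance goes back to Stein [Ste45]. Cancelling an unknown bias by pairing observations is due to von Neumann [vN51]. Testing the data before release is in the spirit of propose-test-release [DL09], although our test uses no added noise. Our last step uses randomized response [War65].

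## 2 Preliminaries

We write $\mathrm{TV}$ for total variation distance. If two distributions satisfy $P(T)\le e^\epsilon P'(T)+\delta$ for all events $T$, then
$$\mathrm{TV}(P,P')\le 1-e^{-\epsilon}+\delta\le\epsilon+\delta. \tag{1}$$
Algorithms are described in real arithmetic.

**Definition 1 (Randomizer).** An *$(\epsilon,\delta)$-randomizer* is a randomized map $Q:[-1,1]\to\mathbb R$ with $\Pr(Q(x)\in T)\le e^\epsilon\Pr(Q(x')\in T)+\delta$ for all $x,x',T$. Its error is $\rho(Q)=\sup_x(\mathbb E(Q(x)-x)^2)^{1/2}$. We write $\rho(\epsilon,\delta)$ for the infimum of $\rho(Q)$ over all such $Q$.

The choice $Q\equiv0$ shows that $\rho(\epsilon,\delta)\le1$. The next lemma is proved in Appendix A.

**Lemma 1.** For $0\le\epsilon\le2\ln(1+\sqrt2)\approx1.763$, we have $\rho(\epsilon,\delta)=\sqrt{1-\delta}/\cosh(\epsilon/2)$, and an explicit randomizer attains this value.

For larger $\epsilon$, round inputs and outputs to the grid of spacing $1/n$ in $[-1,1]$. Each rounding costs at most $1/(2n)$, and the best randomizer on the grid solves a linear program. We may therefore fix, for every $\epsilon$ and $\delta$, a randomizer $Q$ with
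$$\rho(Q)\le\min\{1,\ \rho(\epsilon,\delta)+1/n\}.$$

## 3 Attribute Privacy and Error Definitions

**Data model.** The dataset $X$ consists of $n$ i.i.d. records from a distribution $\theta$. Record $j$ contains sensitive attributes $H_j\in\mathbb R^k$ and a queried attribute $Y_j\in\mathbb R$. The secret and the query are
$$g(X)=\frac1n\sum_jH_j,\qquad F(X)=\frac1n\sum_jY_j.$$
As in [ZOC22, Section 4.3], each sensitive average has a known bounded range. We take this to mean that $g(X)$ is publicly known to lie in a compact box $U$ with nonempty interior. On other datasets our mechanisms may output anything.

Let $U_\theta$ be the set of possible secrets. For Gaussian data $U_\theta=U$, with the usual Gaussian conditional laws. For discrete $H$ it is the set of $a\in U$ with $\Pr(g(X)=a)>0$. We write $P_a$, $\mathbb E_a$ and $\|\cdot\|_a$ for probability, expectation and $L^2$ norm under $\theta$ given $g(X)=a$. These include the randomness of the mechanism.

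**Definition 2 (Dataset attribute privacy [ZOC22]).** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private for $\Theta$* if, for all $\theta\in\Theta$, all $a,b\in U_\theta$ and all events $T$,
$$P_a(\mathcal M(X)\in T)\le e^\epsilon P_b(\mathcal M(X)\in T)+\delta.$$

Averaging over $a$ and $b$ gives the same inequality for secrets of the form $g(X)\in U'$ with $U'\subseteq U$. For $k>1$, [ZOC22] protect each coordinate of $g(X)$ separately. We protect the whole vector, which implies protection of each coordinate given $g(X)\in U$, and we measure sensitivity jointly as well.

**Error.** Define
$$\Delta_\theta=\sup_{a,b\in U_\theta}|\mathbb E_aF-\mathbb E_bF|,\qquad \mathrm{err}_\theta(\mathcal M)=\sup_{a\in U_\theta}\|\mathcal M(X)-F(X)\|_a.$$
Let $\mathrm{opt}_\theta(\epsilon,\delta)$ be the infimum of $\mathrm{err}_\theta$ over all mechanisms that are $(\epsilon,\delta)$-private for the single distribution $\theta$.

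**Two models.** In the *Gaussian model*, $\Theta$ consists of all jointly Gaussian laws of $(H,Y)$ with $\mathrm{Cov}(H)$ nonsingular.

In the *discrete model*, $H$ takes values in a finite set $\mathcal A\subset\mathbb Z_{\ge0}^k$ that contains the unit vectors $e_1,\dots,e_k$ and is closed under decreasing a positive coordinate. Examples are the grid $\{0,\dots,K\}^k$ and the encoding $\{0,e_1,\dots,e_k\}$ of a categorical attribute. The box $U$ lies in the interior of the convex hull of $\mathcal A$, and $\Theta$ consists of *all* distributions on $\mathcal A\times\mathbb R$.

For a positive function $\mu$ on $\mathcal A$ and $a\in U$, the *tilt* $\mu_a$ is the unique distribution with mean $a$ that is proportional to $\mu(h)e^{\lambda\cdot h}$ for some $\lambda$. It depends smoothly on $a$. We call $\theta$ *$p$-regular* if $\mathbb EY^2<\infty$, the law $\mu$ of $H$ has full support, and $\mu_a(h)\ge p$ for all $a\in U$ and $h\in\mathcal A$. By compactness, the first two conditions imply the third for some $p>0$.

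**Theorem 1 (Main theorem).** Let $\epsilon\ge0$ and $\delta\in[0,1]$.

(a) In the Gaussian model with $n\ge2k+2$, there is a mechanism $\mathcal M$ that is $(\epsilon,\delta)$-private for all of $\Theta$ and satisfies (2) below for every $\theta\in\Theta$.

(b) In the discrete model, fix $p\in(0,1/2]$. There are $C,c>0$, depending only on $\mathcal A,U,p$, such that the following holds whenever $\epsilon+\delta\ge Ce^{-cn}$. There is a mechanism $\mathcal M$ that is $(\epsilon,\delta)$-private for all of $\Theta$ and satisfies (2) for every $p$-regular $\theta$.

The guarantee is
$$\tfrac12\rho(\epsilon,\delta)\Delta_\theta-O(n^{-1/2})\ \le\ \mathrm{opt}_\theta(\epsilon,\delta)\ \le\ \mathrm{err}_\theta(\mathcal M)\ \le\ \tfrac12\rho(\epsilon,\delta)\Delta_\theta+O(n^{-1/2}). \tag{2}$$
The implied constants depend on the model, on $p$ and on $\theta$, but not on $\epsilon$ or $\delta$.

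**A common release step.** Both mechanisms first compute a *sketch*: a random function $\tilde m$ on the possible secrets that estimates $a\mapsto\mathbb E_aF$, and whose law is independent, or nearly so, of the true secret. The whole privacy budget is then available for evaluating the sketch.

> **Algorithm 1: Release from a sketch.** Input: $X$, a sketch $\tilde m$, the randomizer $Q$.
> 1. Write $[\min\tilde m,\max\tilde m]=[z-w,z+w]$.
> 2. Set $x=(\tilde m(g(X))-z)/w$, or $x=0$ if $w=0$.
> 3. Return $z+wQ(x)$.

**Lemma 2.** If the sketch is $(0,\eta)$-private, then the output $\mathcal M$ of Algorithm 1 is $(\epsilon,\delta+\eta)$-private. Moreover,
$$\|\mathcal M-F\|_a\le\rho(Q)\|w\|_a+\|\tilde m(a)-F\|_a.$$

*Proof.* Couple the datasets and sketches under secrets $a$ and $b$ so that the sketches agree with probability at least $1-\eta$. Condition on both datasets and both sketches. When the sketches agree, the outputs are $z+wQ(x)$ and $z+wQ(x')$ with the same $z$ and $w$, so they satisfy the inequality of Definition 1. Taking expectations proves privacy. The error bound follows from $\mathcal M-F=w(Q(x)-x)+(\tilde m(a)-F)$. ∎

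## 4 The Regression Mechanism for Gaussian Data

Shift and rescale the sensitive attributes so that $U=[-1,1]^k$. Write $\Sigma=\mathrm{Cov}(H)$ and $Y=\alpha+\beta^\top H+\sigma\xi$, where $\xi$ is standard normal and independent of $H$. Given $g(X)=a$, we have $F\sim\mathcal N(\alpha+\beta^\top a,\sigma^2/n)$. Hence $\Delta_\theta=2\|\beta\|_1$.

The least squares estimate of $(\alpha,\beta)$ is a natural sketch, but its covariance depends on the secret. We raise this covariance to a common value. The noise needed to do so is proportional to the unknown $\sigma$, so we take it from the regression residuals.

> **Algorithm 2: Regression sketch.** Input: $X$ with $n\ge2k+2$.
> 1. Let $Z$ be the matrix with rows $(1,H_j^\top)$, and let $y=(Y_1,\dots,Y_n)^\top$.
> 2. Set $W=\sum_j(H_j-g(X))(H_j-g(X))^\top$ and $\tau=k\operatorname{tr}(W^{-1})$. Let $K$ be the block diagonal matrix $\operatorname{diag}(\frac1n+2\tau,\ 2W^{-1})$.
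> 3. Using only $Z$, choose an $n\times(k+1)$ matrix $R$ with $R^\top R=I$ and $R^\top Z=0$.
> 4. Set $A=(Z^\top Z)^{-1}Z^\top+\big(K-(Z^\top Z)^{-1}\big)^{1/2}R^\top$.
> 5. Set $(\tilde\alpha,\tilde\beta)=Ay$ and return $\tilde m(a)=\tilde\alpha+\tilde\beta^\top a$ for $a\in U$.

The *Regression Mechanism* is Algorithm 2 followed by Algorithm 1.

**Theorem 2.** Algorithm 2 is $(0,0)$-private in the Gaussian model. Hence the Regression Mechanism is $(\epsilon,\delta)$-private.

*Proof.* For Gaussian samples, $W$ is independent of $g(X)$ and has the Wishart law with $n-1$ degrees of freedom and scale $\Sigma$. In particular it is almost surely invertible. The matrix $R$ exists because $n-(k+1)\ge k+1$.

Suppose that $g(X)=a\in U$. Then $a^\top W^{-1}a\le\tau$. For $u=(s,v)\in\mathbb R\times\mathbb R^k$, block inversion gives
$$u^\top(Z^\top Z)^{-1}u=\frac{s^2}n+(v-sa)^\top W^{-1}(v-sa)\le\frac{s^2}n+2\tau s^2+2v^\top W^{-1}v=u^\top Ku. \tag{3}$$
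So the square root in Step 4 exists.

From $R^\top Z=0$ and $R^\top R=I$ we get $AZ=I$ and $AA^\top=K$. Given $Z$, the vector $Ay$ therefore has law $\mathcal N((\alpha,\beta),\sigma^2K)$. The matrix $K$ is a function of $W$, whose law under $P_a$ does not depend on $a$. Thus the law of the sketch does not depend on $a$. Lemma 2 gives the second claim. ∎

**Theorem 3.** For every $\theta$ in the Gaussian model, the Regression Mechanism satisfies
$$\mathrm{err}_\theta(\mathcal M)\le\frac{\rho(Q)\Delta_\theta}2+4\sigma\sqrt{\frac{k\operatorname{tr}(\Sigma^{-1})}{n-k-2}}.$$

*Proof.* Condition on $Z$ with $g(X)=a$. The least squares fit takes the value $F(X)$ at $a$, so
$$\tilde m(a)-F=(1,a^\top)\big(K-(Z^\top Z)^{-1}\big)^{1/2}R^\top y,$$
where $R^\top y\sim\mathcal N(0,\sigma^2I)$. By the formulas in (3) with $u=(1,a)$, this variable has second moment $\sigma^2(2\tau+2a^\top W^{-1}a)\le4\sigma^2\tau$.

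Next, $w=\|\tilde\beta\|_1\le\Delta_\theta/2+\sqrt k\,\|\tilde\beta-\beta\|_2$. Given $Z$, the last term has second moment $2\sigma^2\tau$. The mean of the inverse Wishart law gives $\mathbb E_a\tau=k\operatorname{tr}(\Sigma^{-1})/(n-k-2)$. Now apply Lemma 2, using $\rho(Q)\le1$ and $2+\sqrt2\le4$. ∎

**Example 1.** Let $k=1$, $\Sigma=\beta=\sigma=1$ and $n=10^4$, so that $\Delta_\theta=2$. Take $\epsilon=0.1$ and $\delta=10^{-6}$.

| Mechanism | Is told $\theta$ | Error |
|---|---|---|
| Gaussian noise [ZOC22] | yes | $\approx106$ |
| Laplace noise [CO23] | yes | $\approx28$ |
| Any independent additive noise (Proposition 1) | yes | $\ge5.7$ |
| Regression Mechanism, even with $\epsilon=\delta=0$ | no | $\le1.05$ |
| Any mechanism (Theorem 6) | yes | $\ge0.98$ |

## 5 The Pair Sampling Mechanism for Discrete Attributes

In this section $C$ and $n_0$ denote constants that depend only on $\mathcal A,U,p$ and may change from line to line. Put $L=\max_{h\in\mathcal A}\|h\|_1$ and $U_n=U\cap\frac1n\mathbb Z^k$.

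Let $\mu$ be the law of $H$. When $\mu$ has full support, let $\theta_a$ be the distribution in which $H\sim\mu_a$ and the law of $Y$ given $H$ is unchanged. The likelihood ratio of $\theta_a^{\otimes n}$ to $\theta^{\otimes n}$ is a function of $g(X)$. Hence $P_a$ is also $\theta_a^{\otimes n}$ conditioned on $g(X)=a$.

We use two standard facts, in the spirit of [Csi75] and [DF88]. They are proved in Appendix A.

**Lemma 3.**

(i) If $\mu,\nu$ are positive functions on $\mathcal A$ with $|\log\mu-\log\nu|\le t$, then $\mathrm{TV}(\mu_a,\nu_a)\le t/2$ for all $a\in U$.

(ii) Suppose that $n\ge n_0$, that every value of $H$ has probability at least $p/4$, and that $\mathbb EH=a\in U_n$. Then $\Pr(g(X)=a)\ge n^{-k/2}/C$. Moreover, the law of any fixed set of at most $\lceil n/2\rceil$ records given $g(X)=a$ has density at most $C$ with respect to their unconditional law.

### 5.1 The mechanism and its privacy

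We group the records into pairs and *label* each pair by the sum of its two values of $H$. Given its label, a pair carries no information about $g(X)$. We therefore keep a fixed number of pairs with each label.

The danger is that these quotas can be filled under one secret but not under another. We guard against this by testing whether the quotas are likely to be filled under every secret. The test reads only the kept pairs, so it leaks nothing itself.

For $h\ne0$, let $i(h)$ be the index of the first nonzero coordinate of $h$, and let $h^-=h-e_{i(h)}$.

> **Algorithm 3: Pair sampling sketch.** Input: $X$ and $p$. Set $N=\lfloor p^2\lfloor n/2\rfloor/32\rfloor$.
> 1. Form $\lfloor n/2\rfloor$ ordered pairs of consecutive records. For each $h\in\mathcal A$, keep the first $N$ pairs with label $h$ and forget their positions. If $N=0$ or a quota cannot be filled, return $\bot$.
> 2. Among the kept pairs with label $h$, let $u_h$ be the fraction with $H$-values $(h,0)$. For $h\ne0$, let $v_h$ be the fraction with $H$-values $(h^-,e_{i(h)})$. If any of these fractions is below $p^2/2$, return $\bot$.
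> 3. Define $\nu(0)=1$ and $\nu(h)=\nu(h^-)u_h/v_h$. If $\nu_a(h)<p/2$ for some $a\in U_n$ and $h\in\mathcal A$, return $\bot$.
> 4. Let $\hat y_h$ be the average of $Y$ over the first records of the kept pairs with $H$-values $(h,0)$. Return the kept pairs and $\tilde m(a)=\sum_h\nu_a(h)\hat y_h$ for $a\in U_n$.

The *Pair Sampling Mechanism* is Algorithm 3 followed by Algorithm 1, where $\bot$ is read as $\tilde m\equiv0$. It computes $O(n^k)$ tilts, each by a convex program in $k$ variables.

**Theorem 4.** Algorithm 3 is $(0,\eta)$-private for all distributions on $\mathcal A\times\mathbb R$, where
$$\eta=C\exp\!\Big(-\frac{p^8n}{2^{13}L^2}\Big).$$

The proof is a dichotomy. Either the test almost always fails, or the quotas are almost always filled under every secret.

*Proof.* Fix $\theta$. By enlarging $C$ we may assume that $n\ge n_0$ and $N\ge1$. If some label in $\mathcal A$ has probability zero, the output is always $\bot$, so assume otherwise.

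*Reduction to an ideal sample.* An *ideal sample* consists, for each $h\in\mathcal A$, of $N$ pairs drawn from $\theta\otimes\theta$ conditioned on label $h$, all independently. Let $O^*$ be the output of Steps 2–4 on an ideal sample. Let $E$ be the event that all quotas in Step 1 are filled.

Condition on all labels, and on the unpaired record if $n$ is odd. This determines $g(X)$, the event $E$, and which pairs are kept. The pairs remain independent, and each has law $\theta\otimes\theta$ conditioned on its label. So under $P_a$ and given $E$, the kept pairs form an ideal sample. The output under $P_a$ is thus a mixture of $O^*$, with weight $P_a(E)$, and $\bot$. The total variation distance between the outputs under $a$ and $b$ equals
$$|P_a(E)-P_b(E)|\cdot\Pr(O^*\ne\bot). \tag{4}$$

*What the test certifies.* For an ideal sample, let $\bar u_h,\bar v_h$ be the expectations of $u_h,v_h$. Let $D$ be the largest of the deviations $|u_h-\bar u_h|$ and $|v_h-\bar v_h|$, and put $\gamma=p^3/(16L)$. Hoeffding's inequality and $N\ge p^2n/64-2$ give
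$$\Pr(D>\gamma)\le4|\mathcal A|e^{-2N\gamma^2}\le\eta. \tag{5}$$
We claim that if $D\le\gamma$ and Step 2 passes, then $\mu$ has full support and
$$\mathrm{TV}(\nu_a,\mu_a)\le4LD/p^2\le p/4\qquad\text{for all }a\in U. \tag{6}$$

Indeed, $u_h,v_h,\bar u_h,\bar v_h$ are then all at least $p^2/4$. In particular $\bar u_h>0$, so $\mu(h)>0$. Also $\log(u_h/v_h)$ is within $8D/p^2$ of $\log(\bar u_h/\bar v_h)$. Since
$$\frac{\bar u_h}{\bar v_h}=\frac{\mu(h)\mu(0)}{\mu(h^-)\mu(e_{i(h)})},$$
the recursion of Step 3, run with the exact values, produces the function
$$h\mapsto\frac{\mu(h)}{\mu(0)}\prod_i\Big(\frac{\mu(0)}{\mu(e_i)}\Big)^{h_i}.$$
This function has the same tilts as $\mu$. The recursion has depth at most $L$, so the logarithm of this function is within $8LD/p^2$ of $\log\nu$. Lemma 3(i) now gives (6).

*The dichotomy.* Suppose first that the event $\{D\le\gamma,\ O^*\ne\bot\}$ has probability zero. Then (4) is at most $\eta$ by (5).

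Otherwise, take any ideal sample in this event. Step 3 and (6) show that $\mu_a(h)\ge p/4$ for all $a\in U_n$ and $h\in\mathcal A$. This conclusion concerns $\theta$ alone. Under $\theta_a$, a pair then has label $h$ with probability at least $\mu_a(h)\mu_a(0)\ge p^2/16$. The expected number of such pairs is at least $2N$. A Chernoff bound and Lemma 3(ii) give
$$P_a(E^c)\le Cn^{k/2}|\mathcal A|e^{-N/4}\le\eta\qquad\text{for all }a\in U_n. \tag{7}$$
So (4) is at most $\eta$ in this case too. ∎

The same proof applies when records contain further attributes. The kept pairs can therefore be used for any number of other queries at no further cost in attribute privacy.

### 5.2 Accuracy

**Theorem 5.** Let $\theta$ be $p$-regular, let $B^2=\max_h\mathbb E[Y^2\mid H=h]$, and let $n\ge n_0$. The Pair Sampling Mechanism satisfies
$$\mathrm{err}_\theta(\mathcal M)\le\rho(Q)\Delta_\theta/2+CB/\sqrt n.$$

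*Proof.* Put $y_h=\mathbb E[Y\mid H=h]$ and $m(a)=\sum_h\mu_a(h)y_h$. This is the mean of $Y$ under $\theta_a$, and $|m(a)|\le B$. By Lemma 3(ii) applied to $\theta_a$, we have $U_\theta=U_n$. Split $\sum_j(Y_j-m(a))$ into two halves and apply the density bound to each. This gives
$$\|F-m(a)\|_a\le CB/\sqrt n. \tag{8}$$
Consequently $\max_{U_n}m-\min_{U_n}m$ is within $CB/\sqrt n$ of $\Delta_\theta$.

Let $S=\max_{b\in U_n}|\tilde m(b)-m(b)|$. Then $w\le\Delta_\theta/2+CB/\sqrt n+S$ and $|\tilde m(a)-F|\le S+|m(a)-F|$. By Lemma 2, it suffices to show that $\|S\|_a\le CB/\sqrt n$.

Tilting does not change the law of a pair given its label, so $\bar u_h,\bar v_h\ge p^2$. On the event $G=E\cap\{D\le\gamma\}$, Step 2 therefore passes, and Step 3 passes by (6). The derivation of (7) applies because $\mu_a\ge p$. Together with (5), it gives $P_a(G^c)\le2\eta$.

If the output is $\bot$, then $S\le B$. Otherwise every $u_h$ is at least $p^2/2$, and
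$$S\le2B\max_b\mathrm{TV}(\nu_b,\mu_b)+\max_h|\hat y_h-y_h|.$$
Using (6) on $G$, we obtain in all cases
$$S\le2B\,\mathbf 1_{G^c}+\mathbf 1_E\Big(\frac{8BLD}{p^2}+\frac2{p^2}\sum_h|u_h(\hat y_h-y_h)|\Big),$$
where a summand is zero if $u_h=0$. Given $E$, the sample is ideal. Then $D$ has second moment at most $|\mathcal A|/N$. Each $u_h(\hat y_h-y_h)$ is an average of $N$ independent centered variables with second moment at most $B^2$. Hence $\|S\|_a\le CB/\sqrt n$. ∎

**Removing the extra $\eta$.** By Lemma 2 and Theorem 4, the mechanism is $(\epsilon,\delta+\eta)$-private. A standard mixing step makes it exactly $(\epsilon,\delta)$-private, including when $\delta=0$. Round the output to the nearest point of $\frac1n\mathbb Z\cap[-n,n]$. Then, with probability $\zeta=n^{-3}$, replace it by a uniform point of this grid.

Let $P'_a$ be the resulting output law. A nonempty subset $T$ of the grid has uniform measure $u\ge1/(3n^2)$, and
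$$P'_a(T)\le e^\epsilon P'_b(T)+(1-\zeta)(\delta+\eta)-(e^\epsilon-1)\zeta u\le e^\epsilon P'_b(T)+\delta+\eta-\frac{\epsilon+\delta}{3n^5}.$$
So the modified mechanism is $(\epsilon,\delta)$-private whenever $\epsilon+\delta\ge3n^5\eta$.

For $n\ge B$ we have $m(a)\in[-n,n]$, so rounding adds at most $1/n+\|F-m(a)\|_a$ to the error. The replacement adds at most $\sqrt\zeta\,(n+\|F\|_a)$. Both terms are $O(n^{-1/2})$ by (8). With Theorems 2 and 3, this proves the privacy claims and the upper bounds of Theorem 1.

## 6 Lower Bounds for General Mechanisms

Throughout this section $t=\epsilon+\delta$.

### 6.1 Optimality of the error

The next theorem completes the proof of Theorem 1.

**Theorem 6.** In the Gaussian model,
$$\mathrm{opt}_\theta(\epsilon,\delta)\ge\rho(\epsilon,\delta)\Delta_\theta/2-\sigma/\sqrt n.$$
For $p$-regular $\theta$ in the discrete model and $n\ge n_0$, the same holds with $CB$ in place of $\sigma$.

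*Proof.* In the Gaussian model put $m(a)=\alpha+\beta^\top a$. In the discrete model take $m$ from the proof of Theorem 5. Let $[z-w,z+w]$ be the convex hull of $m(U_\theta)$. We first find a measurable map $x\mapsto a(x)\in U_\theta$ on $[-1,1]$ such that $|m(a(x))-z-wx|\le r$ for a small $r$.

In the Gaussian model, $a(x)=x\operatorname{sign}(\beta)$ gives $r=0$.

In the discrete model, let $V$ be the covariance matrix of $H$ under $\theta_a$. Since $0$ and each $e_i$ have mass at least $p$, we have $V\succeq p^2I$. Differentiating the tilt gives $\nabla m(a)=V^{-1}\mathrm{Cov}_{\theta_a}(H,Y)$, the coefficient vector of the linear regression of $Y$ on $H$. Hence $\nabla m^\top V\nabla m\le B^2$, and so $\|\nabla m\|_2\le B/p$. The grid $U_n$ is connected by steps of length $1/n$, so we can take $r=B/(pn)$.

Let $\mathcal M$ be private for $\theta$. If $w>0$, define $Q'(x)=(\mathcal M(X)-z)/w$ with $X\sim P_{a(x)}$. This is an $(\epsilon,\delta)$-randomizer, and the triangle inequality gives
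$$w\,\rho(\epsilon,\delta)\le\mathrm{err}_\theta(\mathcal M)+\sup_a\|F-m(a)\|_a+r.$$
The inequality is trivial if $w=0$. In the Gaussian model $w=\Delta_\theta/2$ and $\|F-m(a)\|_a=\sigma/\sqrt n$. In the discrete model, use (8) and the sentence after it. ∎

Independent noise cannot approach this error. The following argument adapts the optimality of uniform noise for $(0,\delta)$-differential privacy [GV16].

**Proposition 1.** Let $\theta$ be Gaussian and $0<t<1$. If $F(X)+\Xi$ is $(\epsilon,\delta)$-private for $\theta$, with $\Xi$ independent of $X$, then
$$\mathbb E\,\Xi^2\ge\frac{\Delta_\theta^2}{12}\Big(\frac1{t^2}-1\Big)-\frac{\sigma^2}n.$$

*Proof.* Assume that $\Delta_\theta>0$. Let $J$ be $\Xi$ plus an independent $\mathcal N(0,\sigma^2/n)$ variable. By (1) at the two extreme secrets, $J$ and $J+\Delta_\theta$ are within $t$ in total variation. So $\Pr(x-\Delta_\theta<J\le x)\le t$ for every $x$.

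Adding to $J$ an independent uniform variable on $[0,\Delta_\theta]$ therefore gives a density bounded by $t/\Delta_\theta$. Such a density has variance at least $\Delta_\theta^2/(12t^2)$. This variance equals $\mathrm{Var}(\Xi)+\sigma^2/n+\Delta_\theta^2/12$. ∎

### 6.2 Some structure is necessary

Part (a) of Theorem 1 cannot be extended to all conditionally Gaussian frameworks, and part (b) cannot be extended to real-valued attributes.

**Proposition 2.** Let $0<t\le1/4$.

(i) For all $\Delta,\sigma>0$, there is a framework with $\Delta_\Theta=\Delta$ in which $F$ given $g$ is Gaussian with variance $\sigma^2/n$, and every $(\epsilon,\delta)$-private mechanism has $\sup_\theta\mathrm{err}_\theta\ge\frac\Delta4\lfloor\frac1{2t}\rfloor-\sigma/\sqrt n$.

(ii) Let $U\subset(0,1)$ contain a multiple of $1/n$. If $\mathcal M$ is $(\epsilon,\delta)$-private for all finitely supported distributions on $[0,1]^2$, then $\mathrm{err}_\theta(\mathcal M)\ge1/4$ for some $\theta$ with $H$ uniform on $\{0,1\}$ and $\Delta_\theta=0$.

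*Proof.* We use the following observation. If two output laws are within $1/2$ in total variation and their targets are $d$ apart, then one of them misses its target by at least $d/2$ with probability at least $1/4$. Its $L^2$ error is then at least $d/4$.

(i) Take $U=[0,1]$ and $H$ uniform on $\{0,1\}$. Given $H=h$, let $Y\sim\mathcal N(y_h,\sigma^2)$, where $(y_0,y_1)$ ranges over all pairs with $|y_0-y_1|\le\Delta$. Let $M_{h,y}$ be the output law when every $H_j$ equals $h$ and the $Y_j$ are i.i.d. $\mathcal N(y,\sigma^2)$. By (1), $\mathrm{TV}(M_{0,y},M_{1,y'})\le t$ whenever $|y-y'|\le\Delta$. Chain $\lfloor1/(2t)\rfloor$ such steps, alternating $h$ and increasing $y$ by $\Delta$ each time. Apply the observation to the two ends, and note that $F$ is within $\sigma/\sqrt n$ of $y$ in $L^2$.

(ii) Pick $a=s/n\in U$ with $s$ an integer, and an irrational $b\in U$. For $y\in\{0,1\}$, let $\theta^y$ have $H$ uniform on $\{0,1\}$ and $Y\equiv y$. Consider the equal mixture of $\theta^y$ and the point mass at $(b,0)$. Given $g=a$, it produces the same data as $\theta^y$. Given $g=b$, it produces $n$ copies of $(b,0)$, whatever $y$ is. So the outputs under $\theta^0$ and $\theta^1$ at secret $a$ are within $2t\le1/2$ in total variation. Apply the observation with $d=1$. ∎

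### 6.3 Exponentially small leakage is the limit

**Theorem 7.** Let $\mathcal A=\{0,1,2\}$. There are an interval $U$, constants $p,c>0$ and two $p$-regular distributions with the following property. For large $n$, every mechanism that is $(\epsilon,\delta)$-private in the discrete model with $\epsilon+\delta\le e^{-13n}$ has $\mathrm{err}_\theta\ge\Delta_\theta+c$ for one of the two distributions.

The idea is that output probabilities under two adjacent secrets are rational functions of a parameter of $\theta$, with coprime denominators. They can nearly agree only if both are nearly constant.

*Proof.* For $x>0$, let $\theta^x$ give the values $0,1,2$ of $H$ weights proportional to $1,x,1$, and let $Y=\mathbf 1[H=1]$. Let $m_x(a)=\mu_a(1)$ be the corresponding function $m$.

A distribution on $\{0,1,2\}$ is determined by its mean and its mass at $1$, and every tilt satisfies $\mu_a(1)^2=x^2\mu_a(0)\mu_a(2)$. Hence $\Gamma=|m_6(1/4)-m_{12}(1/4)|>0$. Choose an interval $U$ centered at $1/4$ on which $m_6$ and $m_{12}$ each vary by at most $\Gamma/10$. Choose $p$ so that $\theta^6$ and $\theta^{12}$ are $p$-regular. For large $n$, both have sensitivity at most $\Gamma/6$ by (8). Also $s/n$ and $(s+1)/n$ lie in $U$, where $s=\lfloor n/4\rfloor$.

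Fix an output event $T$. Its probability under $\theta^x$ given $g=j/n$ is $f_j(x)/d_j(x)$. Here $d_j(x)$ is the coefficient of $q^j$ in $(1+xq+q^2)^n$, and $f_j$ is a polynomial of degree at most $j=\deg d_j$, for $j\le n$. Put
$$R=f_sd_{s+1}-f_{s+1}d_s.$$
It has degree at most $n$. By (1) and $d_j(1)\le3^n$, we have $|R|\le9^nt$ on $[0,1]$. Lagrange interpolation at $0,1/n,\dots,1$ gives, for complex $z$ with $|z|=5$,
$$|R(z)|\le9^nt\sum_{i=0}^n\frac{(6n)^n}{i!\,(n-i)!}\le(108e)^nt. \tag{9}$$

Differentiating $(1+zq+q^2)^n$ in $q$ gives
$$(j+1)d_{j+1}=(n-j)z\,d_j+(2n-j+1)d_{j-1},\qquad d_0=1,\quad d_1=nz.$$
For $|z|\ge5$ and $j\le s$, induction shows that $|d_{j+1}|\ge|d_j|\ge1$, because $5(n-j)-(2n-j+1)\ge j+1$.

Let $b_j$ be the polynomials that satisfy the same recurrence with $b_0=0$ and $b_1=1$. On $|z|=5$, step $j$ multiplies $\max\{|b_{j-1}|,|b_j|\}$ by at most $7n/(j+1)$. Hence $|b_s|\le(7n)^s/s!\le e^{7n}$ there.

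The quantity $\kappa_j=d_jb_{j+1}-d_{j+1}b_j$ satisfies $\kappa_0=1$ and $\kappa_j=-\frac{2n-j+1}{j+1}\kappa_{j-1}$. So $\kappa_s$ is a constant with $|\kappa_s|\ge1$. Expanding the definitions shows that $\psi=f_s/d_s$ satisfies
$$\kappa_s\psi=(f_sb_{s+1}-f_{s+1}b_s)-\frac{Rb_s}{d_s}. \tag{10}$$

The function $\psi$ is holomorphic on $|z|\ge5$, including at infinity. For $x\ge6$, Cauchy's formula gives
$$\psi(x)-\psi(\infty)=\frac1{2\pi i}\oint_{|z|=5}\frac{\psi(z)}{x-z}\,dz.$$
The polynomial term in (10) contributes zero to the integral. By (9), it follows that
$$|\psi(6)-\psi(12)|\le10\,(108e^8)^n\,t.$$
This tends to zero uniformly in $T$, since $108e^8<e^{13}$.

Thus the outputs under $\theta^6$ and $\theta^{12}$ at secret $s/n$ are $o(1)$ apart in total variation. By (8), the true answers converge in $L^2$ to two numbers that are $\Gamma$ apart. Under one of the two distributions, the output misses the corresponding number by at least $\Gamma/2$ with probability at least $1/2-o(1)$. Its error is then at least $\Gamma/(2\sqrt2)-o(1)\ge\Gamma/3$. Take $c=\Gamma/6$. ∎

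## A Additional Preliminaries

*Proof of Lemma 1.* Put $r=\tanh(\epsilon/2)$, so that $r^2\le1/2$ and $1-r^2=\cosh^{-2}(\epsilon/2)$.

For the upper bound, output $x$ with probability $\delta$. Otherwise output $r\operatorname{sign}(x)$ with probability $(1+r)/2$ and its negative with probability $(1-r)/2$, where $\operatorname{sign}(0)=1$. This is an $(\epsilon,\delta)$-randomizer because $(1+r)/(1-r)=e^\epsilon$. Its mean squared error is $(1-\delta)(r^2-2r^2|x|+x^2)$. By convexity in $|x|$, this is at most $(1-\delta)\max\{r^2,1-r^2\}=(1-\delta)(1-r^2)$.

For the lower bound, let $f_+,f_-$ be densities of $Q(1),Q(-1)$ with respect to a common measure. Minimizing pointwise over the output value shows that the average of the two mean squared errors is at least $\int2f_+f_-/(f_++f_-)$.

Put $\tilde f_\pm=\min\{f_\pm,e^\epsilon f_\mp\}$. Privacy gives $\int\tilde f_\pm\ge1-\delta$, and by construction $|\tilde f_+-\tilde f_-|\le r(\tilde f_++\tilde f_-)$. The harmonic mean is monotone, so
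$$\int\frac{2f_+f_-}{f_++f_-}\ge\int\frac{2\tilde f_+\tilde f_-}{\tilde f_++\tilde f_-}\ge\frac{1-r^2}2\int(\tilde f_++\tilde f_-)\ge(1-\delta)(1-r^2).\qquad∎$$

*Proof of Lemma 3.* (i) Let $\phi=\log\nu-\log\mu$, and let $\omega$ be the distribution proportional to $\mu_ae^\phi$. The function $\log(\nu_a/\omega)$ is affine, and $\mu_a$ and $\nu_a$ have the same mean. Therefore
$$\mathrm{KL}(\mu_a\|\nu_a)+\mathrm{KL}(\nu_a\|\omega)=\mathrm{KL}(\mu_a\|\omega)=\log\mathbb E_{\mu_a}e^\phi-\mathbb E_{\mu_a}\phi\le t^2/2,$$
by Hoeffding's lemma. Pinsker's inequality gives the claim.

(ii) Put $q=p/4$. Let $\chi$ be the characteristic function of $H-a$, and let $V=\mathrm{Cov}(H)$, so that $q^2I\preceq V\preceq L^2I$. For $u\in[-\pi,\pi]^k$, the masses at $0$ and the $e_i$ give
$$|\chi(u)|^2\le1-2q^2\sum_i(1-\cos u_i)\le\exp(-4q^2\|u\|_2^2/\pi^2).$$
By Fourier inversion, a sum of $j$ independent copies of $H$ takes each value with probability at most $Cj^{-k/2}$. Inversion also gives
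$$n^{k/2}\Pr(g(X)=a)=(2\pi)^{-k}\int_{[-\pi\sqrt n,\pi\sqrt n]^k}\chi(u/\sqrt n)^n\,du.$$
Since $H$ is bounded, Taylor's theorem shows that $\chi(u/\sqrt n)^n-e^{-u^\top Vu/2}\to0$, uniformly over bounded $u$ and over the permitted laws of $H$. Both terms are dominated by a Gaussian function that depends only on $q$. The right side is therefore
$$(2\pi)^{-k/2}(\det V)^{-1/2}+o(1)\ge(2\pi L^2)^{-k/2}-o(1),$$
uniformly over these laws. This proves the first claim.

For the second claim, the conditional density of the chosen records is the probability that the remaining records, at least $\lfloor n/2\rfloor$ of them, have one prescribed sum, divided by $\Pr(g(X)=a)$. The two estimates above bound this ratio by a constant. ∎
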